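# The Approximation Threshold of Certifying Weighted Overlapping Ensembles Against Poisoning

Claude

*Autonomous unpublished manuscript*

## Abstract

A median ensemble resists training-set poisoning, and its guarantee can improve when submodels share data and each takes several modifications to corrupt. Hammoudeh and Lowd showed that computing the optimal certificate for such an ensemble is NP-hard. The polynomial-time approximation they give loses a factor larger than $\sqrt T$, where $T$ is the number of submodels. We determine the best possible factor up to lower-order terms.

Suppose each training instance is used by at most $d$ submodels, and corruption costs differ by a ratio of at most $\kappa$. A linear programming certifier achieves factor $\ln d+\ln\min\{d,\kappa\}+16$. For large $d$, no polynomial-time certifier improves on this by more than an additive $O(\ln\ln d)$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Unrestricted costs therefore double the threshold, from $\ln d$ to $2\ln d$.

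For balanced ensembles, the same certifier achieves $2\ln\min\{d,\kappa\}+16$, up to an additive error of one submodel's cost. Under the same assumption, this is also optimal to first order as $\min\{d,\kappa\}$ grows.

## 1 Introduction

A *poisoning attack* changes a model's prediction by tampering with its training set. A *certified defense* accompanies each prediction with a number of modifications that the prediction provably survives. Several such defenses train submodels on small subsets of the data and then vote [LF21, WLF22].

Hammoudeh and Lowd [HL23] carry this approach to regression by taking the median vote. Their strongest ensemble, *weighted overlapping certified regression* (W-OCR), lets submodel training sets overlap and gives each submodel its own corruption cost. Its optimal certificate is the value of an NP-hard integer program. They relate that program to partial set multicover and inherit an approximation factor larger than $\sqrt T$ for $T$ submodels. Finding this loss too large, they run an integer programming solver with a time limit instead.

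How much must an efficient certifier really lose? Our starting point is that *an attacker may modify the same block of data many times*. This makes the problem far easier to approximate than partial set multicover, in which each set is chosen at most once. The problem nonetheless stays harder than its unit-cost version. Cheap submodels call for an attack spread over many blocks, while expensive ones call for an attack concentrated on a few. An efficient certifier cannot tell whether one set of modifications does both jobs.

Let $d$ bound the number of submodels sharing a block, and let $\kappa$ be the ratio of the largest cost to the smallest. We make three contributions.

1. We give a deterministic polynomial-time certifier with factor $\ln d+\ln\min\{d,\kappa\}+16$ (Theorem 3).
2. For large $d$, we prove this factor optimal up to an additive $O(\ln\ln d)$, assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$ (Theorem 7).
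3. We settle *balanced* ensembles to first order as well. Allowing an additive error equal to the largest cost, the certifier has factor $2\ln\min\{d,\kappa\}+16$. Under the same assumption, the constant 2 cannot be reduced (Theorems 3 and 7).

Full proofs appear in the supplement.

## 2 Preliminaries

**Notation.** Write $[a]=\{1,\dots,a\}$ and $H(a)=\sum_{i\le a}1/i$. A fixed function partitions the instance space, and hence the training set, into $m$ *blocks*. There are $T$ deterministic submodels, with $T$ odd. Submodel $t$ is trained on a nonempty set of blocks $D_t\subseteq[m]$. A block's *spread degree* is the number of submodels using it, and $d$ is the maximum spread degree.

An ensemble is *balanced* if every block has spread degree $d$ and all sets $D_t$ have the same size. Finite aggregation [WLF22], which the experiments of [HL23] follow, is balanced.

Fix a test input and a threshold $\xi$, and suppose the median prediction is at most $\xi$. Submodels predicting at most $\xi$ are *low* and form the set $\mathcal T_{\mathrm l}$. The others are *high*. The median stays at most $\xi$ unless at least
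$$k:=|\mathcal T_{\mathrm l}|-\lceil T/2\rceil+1$$
low submodels become high.

Each low submodel has a known integer *cost* $r_t\ge1$: it stays low under fewer than $r_t$ modifications to its training set. The extreme costs are $r_{\min}$ and $r_{\max}$, and $\kappa:=r_{\max}/r_{\min}$.

**Threat Model.** The adversary inserts and deletes training instances. An *attack* is a vector $\omega\in\mathbb Z_{\ge0}^m$ counting the modifications to each block. Its *size* is $|\omega|=\sum_j\omega_j$. It *flips* a low submodel $t$ if $\omega(D_t):=\sum_{j\in D_t}\omega_j\ge r_t$.

**Objective.** Given the sets $D_t$, the low submodels and their costs, define
$$\mathrm{OPT}:=\min\{|\omega|:\omega\text{ flips at least }k\text{ submodels}\},\qquad R:=\mathrm{OPT}-1.\tag{1}$$
This is the W-OCR program of [HL23]. Their cap $\omega_j\le r_{\max}$ does not affect its value. When all costs are 1, their program asks for $k-1$ flips and omits the decrement, which can overstate $R$ by one. We use (1) throughout.

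A *certifier* outputs an integer $\hat R\le R$. It has *factor* $\alpha$ if $R+1\le\alpha(\hat R+1)$. It has *weak factor* $\alpha$ if $R+1\le\alpha(\hat R+1)+r_{\max}$.

### 2.1 Relating the Program to True Robustness

Every ensemble with the given blocks and costs survives $R$ modifications, and some ensemble survives no more. To see the latter, assign blocks by features, set all clean labels to 0, and take $\xi=1/2$. Let low submodel $t$ predict 1 if at least $r_t$ of its training labels equal 1, and 0 otherwise. Let high submodels always predict 1. This ensemble's true robustness is exactly $R$.

Our lower bounds therefore also apply to certifiers that can inspect the submodels, and to binary majority-vote classifiers.

## 3 Related Work

**Certified Ensembles.** Levine and Feizi [LF21] certify ensembles with disjoint training sets, and Wang et al. [WLF22] allow overlap. Both assume unit costs. Hammoudeh and Lowd [HL23] introduce general costs and solve the disjoint case exactly. Mohgaonkar et al. [MGS+26] treat disjoint multiclass ensembles with general costs. For overlap with general costs, [HL23] use the algorithm of Ran et al. [RZTD21] to obtain factor
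$$4\lg T\cdot H(d)\ln(k-1)+2\sqrt T\lg T.\tag{2}$$

**Covering Algorithms.** Program (1) is partial set multicover with unit-price sets that may be repeated. Partial cover [Sla97] and multicover [Dob82] each admit factor $H(d)$. The former gives factor $r_{\max}H(d)$ for (1) by ignoring the costs. Partial set multicover without repetition admits factor $d$ [RSZ17], but it inherits the hardness of densest subgraph (see [SRZ+18]). We know of no earlier polylogarithmic factor for (1) with arbitrary costs.

Our rounding builds on Inamdar and Varadarajan [IV18] and Chekuri et al. [CQZ19], who separate heavily and lightly covered elements in unit-demand partial cover. It also uses randomized rounding with alteration, as in [CQ19]. The two-way split loses a constant factor, which we avoid by adding a middle class. The harmonic-sum argument in Lemma 2 is familiar from single-price revenue bounds [GHK+05].

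**Hardness of Covering.** Set cover on $k$ elements is hard to approximate within $(1-\epsilon)\ln k$ [Fei98, DS14]. With sets of size at most $d$, it is hard within $\ln d-O(\ln\ln d)$ [Tre01]. These are the strongest earlier lower bounds we know for (1).

Our reduction uses Feige's multi-prover framework and the standard device of reducing degree by sampling. Geometrically spaced densities also appear in the hardness of unique coverage [DFHS08]. The new ingredient is a family of costs whose logarithmic loss *adds* to the set cover loss while the degree stays at most $d$.

## 4 Warmup: Attacking a Single Block

To show that a certificate is nearly optimal, we must exhibit an attack that is not much larger. Two single-block attacks serve as components.

### 4.1 Balanced Ensembles

Until the median is perturbed, more than half of all submodels are still low. In a balanced ensemble, some block reaches many of them.

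**Lemma 1.** *In a balanced ensemble, suppose an attack flips at least $k-a$ submodels, where $a\ge0$. Then at most $r_{\max}\lceil 2a/d\rceil$ further modifications suffice to flip $k$.*

### 4.2 Unequal Costs

A fractional attack makes partial progress on many submodels. Concentrating on one block turns that progress into actual flips, at a logarithmic loss.

**Lemma 2.** *Let $B$ be a positive integer, and let $\mathcal U$ be a nonempty set of low submodels of cost at most $B$. Suppose each block is used by at most $d'$ members of $\mathcal U$. For $\omega\in\mathbb R_{\ge0}^m$ with $|\omega|\le B$, put*
$$Z=\sum_{t\in\mathcal U}\frac{\omega(D_t)}{r_t},\qquad L=1+\ln\min\{d',\kappa,B\}.$$
*Then for some block $j$ and some $\rho\in[B]$, making $\rho$ modifications to $j$ flips at least $\rho Z/(LB)$ members of $\mathcal U$.*

## 5 Certifying with a Linear Program

An attack of size $B$ can flip only members of $\mathcal T_B:=\{t\in\mathcal T_{\mathrm l}:r_t\le B\}$. Consider the relaxation
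$$\mathrm{val}(B):=\max\Big\{\sum_{t\in\mathcal T_B}z_t\;:\;0\le z_t\le1,\ \ r_tz_t\le\omega(D_t),\ \ \omega\in\mathbb R^m_{\ge0},\ \ |\omega|\le B\Big\}.$$
Let $B^*$ be the least integer with $\mathrm{val}(B^*)\ge k$. The certifier outputs $\hat R=B^*-1$.

**Theorem 3.** *Every instance satisfies $B^*\le\mathrm{OPT}$, and:*

1. $\mathrm{OPT}\le(\ln d+\ln\min\{d,\kappa\}+16)\,B^*$.
2. $\mathrm{OPT}\le(\ln k+7\sqrt{\ln k}+11)\,B^*$.
3. *If the ensemble is balanced, then* $\mathrm{OPT}\le\min\{2\kappa,\ 2\ln\min\{d,\kappa\}+16\}\,B^*+r_{\max}$.

Part 2 matches the leading term of the greedy bound for unit costs. Part 3 gives a constant weak factor whenever the cost ratio is bounded. For example, the largest Ames ensemble in [HL23] has $T=4267$ and $r_{\max}\le2$. There (2) exceeds 1500, while a balanced ensemble with these parameters has weak factor 4.

### 5.1 Rounding the Relaxation

The main step constructs an attack that succeeds except for a cheap set of leftover submodels.

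**Lemma 4.** *Let $B=B^*$. Let $d'$ be the largest number of members of $\mathcal T_B$ sharing a block, and let $L=1+\ln\min\{d',\kappa,B\}$. For every integer $A\ge6$, there exist*

- *a set $Q\subseteq\mathcal T_B$ with $\sum_{t\in Q}r_t\le40ke^{-A}$, and*
- *an attack of size at most $(A+L+6L/A+1)B$ that flips at least $k-|Q|$ submodels outside $Q$.*

*Proof sketch.* Sample $AB$ modifications from the fractional solution. Submodels with $z_t$ near 1 rarely survive, and the survivors form $Q$. Those with intermediate $z_t$ flip with probability above $z_t$. For those with small $z_t$, apply Lemma 2 repeatedly. Each such flip consumes little fractional value, so the rate of progress barely declines.

### 5.2 Computational Complexity

The function $\mathrm{val}$ is nondecreasing, and $B^*\le kr_{\max}$. Binary search therefore finds $B^*$ with $O(1+\log(kr_{\max}))$ linear programs. Rounding is needed only in the analysis, so the certifier is deterministic.

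## 6 A Matching Lower Bound

We build ensembles containing two groups of submodels. If a given formula is satisfiable, one attack of size $n$ handles both groups. Otherwise, the unit-cost group needs about $n\ln d$ *distinct* blocks, and the expensive group needs about $n\ln\min\{d,\kappa\}$ *repeated* modifications. The two requirements add.

### 6.1 Submodels at Many Cost Scales

In this section $d$ is a sufficiently large integer and $\kappa\ge1$ is an integer. They serve as upper bounds on the spread degree and the costs. Set
$$h=\lceil\ln d\rceil,\quad \varepsilon=1/h,\quad s=h^5,\quad W=\lfloor d/(16s)\rfloor,\quad \bar r=\min\{\kappa,W\},\quad K=d.$$
Let $c_1=h$ and $c_{i+1}=\lfloor(1+\varepsilon)c_i\rfloor$. Let $J$ be the number of $i\ge1$ with $c_i\le\bar r$.

There are $J+1$ submodel *types*. Type $i\in[J]$ has cost $c_i$ and weight $w_i=(c_{i+1}-c_i)/c_i$. Type 0 has cost $c_0=1$ and weight $w_0=W$. For $0\le i\le J$, put
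$$p_i=\varepsilon^i,\qquad \mu_i=p_ic_i/K,\qquad \nu_i=w_i/p_i.$$
Finally, let $N=\sum_{i=0}^J\nu_i$ and $\Lambda=\sum_{i=1}^Jw_i$.

For $i\ge1$ we have $\varepsilon/2\le w_i\le\varepsilon$ and $w_i\ge\ln(c_{i+1}/c_i)$. Hence
$$J\le3h^2,\qquad \ln N=O(h^2\ln h),\qquad \ln(\bar r/h)\le\Lambda\le3h.\tag{3}$$

The next inequality limits an attack whose modified blocks reach a submodel independently.

**Lemma 5.** *Let $y_1,\dots,y_a$ be positive integers, where $a\ge0$, and let $\beta=\frac1K\sum_qy_q$. Let $Z_i$ be the sum of a random selection of these integers, each selected independently with probability $\mu_i$. Then*
$$\sum_{i=1}^J\nu_i\Pr[Z_i\ge c_i]-\frac W2\Pr[Z_0=0]\ \le\ (1+8\varepsilon)\beta-\ln\frac W2.$$

### 6.2 Reducing Label Cover to Certified Regression

A *label cover* instance consists of a simple biregular bipartite graph with sides $V$ and $U$, alphabets $\Sigma_V$ and $\Sigma_U$, and a map $\pi_{vu}:\Sigma_V\to\Sigma_U$ for each edge. A labeling $\ell$ satisfies edge $vu$ if $\pi_{vu}(\ell(v))=\ell(u)$. We use the following standard result.

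**Fact** ([ALM+98, Raz98]; see [Fei98] for regularity). *There is a constant $C$ such that the following holds for every fixed $0<\gamma\le1/2$. On instances with alphabets of size at most $\gamma^{-C}$, it is NP-hard to distinguish YES instances, where some labeling satisfies all edges, from NO instances, where none satisfies more than a $\gamma$ fraction.*

Take $\gamma=1/(K^4N^3)$. Replace each $v\in V$ by $K$ clones, so that every $u$ has at least $K$ neighbors and $n:=|V|\ge d$. Then take disjoint copies so that every $n\nu_i$ is an integer. Neither step changes the largest satisfiable fraction.

The blocks are the pairs $(v,x)\in V\times\Sigma_V$. A *random submodel of type $i$* has cost $c_i$ and is drawn as follows.

1. Choose a uniform $u\in U$ and a uniform tuple $v_1,\dots,v_K$ of distinct neighbors of $u$.
2. Independently for each $b\in\Sigma_U$, let $I_b$ be a uniform $c_i$-subset of $[K]$ with probability $p_i$, and empty otherwise.
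3. Train on $D=\{(v_q,x):q\in[K],\ x\in\Sigma_V,\ q\in I_{\pi_{v_qu}(x)}\}$.

The reduction independently draws $sn\nu_i$ submodels of each type $i$. It then removes every block used by more than $d$ of them, and sets $k=\lceil sn(W+\Lambda-1)\rceil$. Note that $k$ is at most $snN$, the number of submodels drawn. For fixed $d$, the reduction runs in polynomial time.

**Lemma 6.** *Let $\Gamma=\ln d+\ln\min\{d,\kappa\}-12\ln\ln d+1$, so that $\Gamma\le2h$. With probability at least $3/4$:*

- *for a YES instance, some attack of size at most $n$ flips at least $k$ of the drawn submodels;*
- *for a NO instance, every attack of size at most $\Gamma n$ flips fewer than $k-6hn$ of them.*

The slack of $6hn$ lets us complete the drawn submodels to a median ensemble, and even to a balanced one.

**Theorem 7.** *There is a constant $d_0$ such that the following hold for all fixed integers $d\ge d_0$ and $\kappa\ge1$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.*

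1. *On ensembles with spread degree at most $d$ and costs in $[\kappa]$, no polynomial-time certifier has weak factor*
$$\ln d+\ln\min\{d,\kappa\}-12\ln\ln d.$$
2. *Suppose $\delta:=\min\{d,\kappa\}\ge d_0$. On balanced ensembles with spread degree $d$ and costs in $[\kappa]$, no polynomial-time certifier has weak factor*
$$2\ln\delta-12\ln\ln\delta.$$

## 7 Conclusions

The loss in certifying W-OCR efficiently can be reduced from polynomial in the ensemble size to logarithmic in the spread degree. Assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$, one linear programming certifier is optimal to first order for both arbitrary and balanced ensembles. In covering terms, partial coverage and multiple coverage each leave the threshold at $\ln d$. When sets may be repeated, the two together raise it to $2\ln d$.

The lower bounds are asymptotic and use carefully chosen block assignments. They leave open whether random assignments admit better certifiers, and whether the reduction can be derandomized.

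---

# Supplemental Materials

## A Proofs for the Main Paper

### Proof of Lemma 1

While fewer than $k$ submodels are flipped, at least $|\mathcal T_{\mathrm l}|-k+1=\lceil T/2\rceil$ low submodels are unflipped. Each uses $md/T$ blocks, so some block is used by at least $d/2$ of them. Adding $r_{\max}$ modifications to that block flips all of those. At most $\lceil2a/d\rceil$ such rounds are needed. ∎

### Proof of Lemma 2

Let $n_j(\rho)$ count the members of $\mathcal U$ that use block $j$ and have cost at most $\rho$. Let $\theta=\max_{j,\,\rho\in[B]}n_j(\rho)/\rho$. We must show that $\theta\ge Z/(LB)$.

Put $S_j=\sum_{t\in\mathcal U:\,j\in D_t}1/r_t$. Since $Z=\sum_j\omega_jS_j$, it suffices to prove $S_j\le\theta L$ for each $j$.

Sort the costs appearing in $S_j$ as $\rho_1\le\rho_2\le\cdots$. Then $i\le n_j(\rho_i)\le\theta\rho_i$, so $S_j\le\theta H(d')\le\theta(1+\ln d')$.

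Next let $b=\min\{r_{\max},B\}$. Summation by parts gives
$$S_j=\frac{n_j(b)}b+\sum_{\rho=r_{\min}}^{b-1}\frac{n_j(\rho)}{\rho(\rho+1)}\le\theta\Big(1+\ln\frac b{r_{\min}}\Big).$$
As $b/r_{\min}\le\min\{\kappa,B\}$, the two bounds give $S_j\le\theta L$. ∎

### Proof of Lemma 4

Take a feasible $(\omega,z)$ of value at least $k$. After increasing $\omega$ and decreasing $z$ if necessary, we have $|\omega|=B$ and $\sum_tz_t=k$. Partition $\mathcal T_B$ into
$$\mathcal C_1=\{t:z_t>1-1/A\},\quad \mathcal C_2=\{t:3/A\le z_t\le1-1/A\},\quad \mathcal C_3=\{t:z_t<3/A\}.$$

*Stage 1: sampling.* Make $AB$ independent modifications, each to block $j$ with probability $\omega_j/B$. The number $X_t$ landing in $D_t$ is binomial, with mean at least $ar_t$ where $a=Az_t$. We claim that for $a\ge3$,
$$r_t\Pr[X_t<r_t]\le4e^{-a}.\tag{4}$$
If $r_t=1$, the left side is at most $e^{-a}$. If $r_t=r\ge2$, Markov's inequality bounds it by
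$$r2^{r-1}\,\mathbb E[2^{-X_t}]\le r2^{r-1}e^{-ar/2}.$$
This equals $4e^{-a}$ at $r=2$. Increasing $r$ by one multiplies it by at most $3e^{-3/2}<1$, which proves (4).

Let $Q$ be the set of unflipped members of $\mathcal C_1$. Since $|\mathcal C_1|\le6k/5$, (4) gives
$$\mathbb E\sum_{t\in Q}r_t\le\tfrac{6k}5\cdot4e^{1-A}<14ke^{-A}.$$

Let $Y$ count the unflipped members of $\mathcal C_2$, and let $F=\sum_{t\in\mathcal C_2}(1-z_t)$. For $A\ge6$, the inequality $4e^{-Az}\le(1-z)/2$ holds at $z=3/A$ and at $z=1-1/A$. By convexity it holds between them. Hence $\mathbb EY\le F/2$.

By Markov's inequality, $\sum_{t\in Q}r_t>40ke^{-A}$ has probability below $1/2$, and $Y>F$ has probability at most $1/2$. Fix an outcome in which neither occurs. It remains to flip
$$k':=k-|\mathcal C_1|-(|\mathcal C_2|-Y)\ \le\ k-\sum_{t\in\mathcal C_1\cup\mathcal C_2}z_t\ =\ \sum_{t\in\mathcal C_3}z_t$$
members of $\mathcal C_3$. If $k'\le0$, we are done.

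*Stage 2: single-block attacks.* Start with all of $\mathcal C_3$ unmarked. While fewer than $k'$ members are marked, the unmarked set $\mathcal U$ satisfies
$$\sum_{t\in\mathcal U}\frac{\omega(D_t)}{r_t}\ge\sum_{t\in\mathcal U}z_t\ge(1-3/A)k'>0.$$
Add the single-block attack given by Lemma 2, and mark the members of $\mathcal U$ that it flips.

A round of size $\rho$ marks at least $\rho(1-3/A)k'/(LB)$ new members. The rounds before the last mark fewer than $k'$ in total. Their combined size is therefore at most $LB/(1-3/A)\le(1+6/A)LB$. The last round has size at most $B$. Adding the $AB$ modifications of Stage 1 gives the stated size. ∎

### Proof of Theorem 3

An optimal attack flips only members of $\mathcal T_{\mathrm{OPT}}$. Thus $\mathrm{val}(\mathrm{OPT})\ge k$, and so $B:=B^*\le\mathrm{OPT}$. Summing the constraints $r_tz_t\le\omega(D_t)$ gives
$$k\le dB/r_{\min}.\tag{5}$$

Each $t\in Q$ in Lemma 4 can be flipped with $r_t$ further modifications. So whenever $40ke^{-A}\le B$,
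$$\mathrm{OPT}\le(A+L+6L/A+2)B.\tag{6}$$

*Part 1.* Take $A=\lceil\ln d\rceil+6$. By (5), $40ke^{-A}\le B$. Also $L\le1+\ln\min\{d,\kappa\}\le A$. The claim follows from (6).

*Part 2.* If $d'\ge k$, then $B$ modifications to one block flip $k$ submodels, and we are done. Otherwise $L\le1+\ln\min\{k,B\}$. Take
$$A=\big\lceil\ln\max\{1,k/B\}+\sqrt{\ln k}\,\big\rceil+6.$$
Then $40ke^{-A}\le B$, and
$$A+L\le\ln k+\sqrt{\ln k}+8,\qquad \frac{6L}A\le\frac{6(1+\ln k)}{6+\sqrt{\ln k}}\le6\sqrt{\ln k}+1.$$
The claim follows from (6).

*Part 3.* Apply Lemma 1 to the empty attack. With (5), this gives $\mathrm{OPT}\le r_{\max}\lceil2k/d\rceil\le2\kappa B+r_{\max}$.

The logarithmic bound follows from part 1 if $d\le\kappa$. Otherwise take $A=\lceil\ln\kappa\rceil+6$, so that $L\le1+\ln\kappa\le A$. By (5),
$$|Q|\le40ke^{-A}\le40e^{-6}dB/r_{\max}.$$
Lemma 1 completes the attack of Lemma 4 with at most $r_{\max}\lceil2|Q|/d\rceil\le B+r_{\max}$ modifications. The total is at most $(2\ln\kappa+16)B+r_{\max}$. ∎

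### Proof of Lemma 5

If $a=0$, the left side is $-W/2$ and the claim holds. So assume $a\ge1$, and put $\sigma=a/K$. Call $y_q$ *large for type $i$* if $y_q>(1-\varepsilon)c_i$. For $i\in[J]$, split the event $Z_i\ge c_i$ according to whether a large integer is selected.

*Some large integer is selected.* We have $\nu_i\mu_i=(c_{i+1}-c_i)/K$. By a union bound, these events contribute at most
$$\frac1K\sum_q\ \sum_{i\in[J]:\,c_i<y_q/(1-\varepsilon)}(c_{i+1}-c_i).$$
If the inner sum is nonempty, it telescopes to at most $\frac{1+\varepsilon}{1-\varepsilon}y_q-h$. Whether or not it is empty, it is at most $(1+3\varepsilon)y_q-1$. The contribution is therefore at most
$$(1+3\varepsilon)\beta-\sigma.\tag{7}$$

*No large integer is selected.* Let $X_q$ indicate that $y_q$ is selected, and let $\eta_i=p_i\beta=\mathbb EZ_i/c_i$. If $Z_i\ge c_i$ and no large integer is selected, then
$$\sum_{q\ne q'}y_qy_{q'}X_qX_{q'}=Z_i^2-\sum_qy_q^2X_q\ \ge\ Z_i\big(Z_i-(1-\varepsilon)c_i\big)\ \ge\ \varepsilon c_i^2.$$
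The left side has expectation at most $\eta_i^2c_i^2$. Apply Markov's inequality to it and to $Z_i$. The event then has probability at most $\min\{1,\eta_i,\eta_i^2/\varepsilon\}$. Since $\nu_i\le\varepsilon\beta/\eta_i$, these events contribute at most
$$\varepsilon\beta\sum_{i=1}^J\min\{1/\eta_i,\ 1,\ \eta_i/\varepsilon\}\le5\varepsilon\beta.\tag{8}$$
For the last step, note that the $\eta_i$ form a geometric sequence with ratio $\varepsilon\le1/2$. Terms with $\eta_i\ge1$ sum to at most 2. So do terms with $\eta_i<\varepsilon$. At most one term remains.

*Type 0.* Let $\tau=\sigma K/(K-1)$. Then $\Pr[Z_0=0]=(1-1/K)^{\sigma K}\ge e^{-\tau}$. Minimizing over real $\tau$ gives
$$\sigma+\frac W2\Pr[Z_0=0]\ge\Big(1-\frac1K\Big)\Big(\tau+\frac W2e^{-\tau}\Big)\ge\Big(1-\frac1K\Big)\Big(1+\ln\frac W2\Big)\ge\ln\frac W2,\tag{9}$$
where the last step uses $K\ge1+\ln(W/2)$. Combining (7), (8) and (9) proves the lemma. ∎

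### Proof of Lemma 6

**YES instances.** Let $\ell$ satisfy every edge, and modify each block $(v,\ell(v))$ once. Before any blocks are removed, a random type-$i$ submodel receives $|I_{\ell(u)}|$ modifications. It therefore flips with probability $p_i$.

All $snW$ submodels of type 0 flip. The number of other flips has mean $sn\Lambda$ and variance at most $sn\Lambda$. By Chebyshev's inequality and (3), it is at least $sn(\Lambda-1/2)$ with probability at least $0.9$.

We next bound the effect of removing blocks. By biregularity, each $v_q$ is uniform on $V$. A fixed block thus lies in a random type-$i$ submodel with probability $K\mu_i/n$. Its degree $X$ is a sum of independent indicators, with
$$\mathbb EX=s\sum_{i=0}^Jw_ic_i=s(W+c_{J+1}-h)\le3sW\le d/4.$$
For large $d$, it follows that
$$\mathbb E\big[X\mathbf 1[X>d]\big]\le d2^{-d}\,\mathbb E[2^X]\le d2^{-d}e^{d/4}\le0.1.$$
The attack uses $n$ blocks. So with probability at least $0.9$, at most $n$ submodels lose one of them.

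With probability at least $0.8$, the number of remaining flips is at least $sn(W+\Lambda-1/2)-n\ge sn(W+\Lambda-1)$. Being an integer, it is at least $k$.

**NO instances.** Removing blocks cannot create flips, so we ignore that step. For an attack $\omega$, define
$$\Phi(\omega)=\sum_{i=1}^J\nu_i\Pr[\omega\text{ flips a random type-}i\text{ submodel}]-\frac W2\Pr[\omega\text{ does not flip a random type-0 submodel}].$$

*Step 1: collisions are rare.* Let $M=KN$, and write $\omega_v=\sum_x\omega_{(v,x)}$. Define $\mathcal L_v=\{x:\omega_{(v,x)}>0\}$ if $\omega_v\le M$, and $\mathcal L_v=\emptyset$ otherwise. Then $|\mathcal L_v|\le M$.

Say that distinct neighbors $v,v'$ of $u$ *collide* if $\pi_{vu}(\mathcal L_v)\cap\pi_{v'u}(\mathcal L_{v'})\ne\emptyset$. Let $\chi$ be the collision probability for a uniform $u$ and a uniform pair of distinct neighbors.

Label each $v$ by a uniform element of $\mathcal L_v$. Label each $u$ by choosing a uniform neighbor $v'$ and projecting a fresh uniform element of $\mathcal L_{v'}$. Use an arbitrary label whenever a list is empty. For a random edge $vu$, we have $v'\ne v$ with probability at least $1/2$. The edge is therefore satisfied with probability at least $\chi/(2M^2)$.

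Hence $\chi\le2M^2\gamma$. Some pair among $v_1,\dots,v_K$ thus collides with probability at most $K^2M^2\gamma=1/N$.

*Step 2: a bound for every attack.* We claim that
$$\Phi(\omega)\le(1+8\varepsilon)\frac{|\omega|}n-\ln\frac W2+1.\tag{10}$$
The tuple $(u,v_1,\dots,v_K)$ has the same distribution for all types. Condition on it, and let $\phi$ be the conditional value of the expression defining $\Phi$. Always $\phi\le N-W$.

Put $\beta=\frac1K\sum_q\omega_{v_q}$, so that $\mathbb E\beta=|\omega|/n$. Put $\psi=(1+8\varepsilon)\beta-\ln(W/2)$. There are three cases.

- Suppose $\beta\ge N$. Then $\phi\le N-W\le\psi$.
- Suppose $\beta<N$ and no pair collides. Every $\omega_{v_q}$ is below $M$, so $\mathcal L_{v_q}$ contains all modified labels of $v_q$. Let $y_{q,b}=\sum_{x:\,\pi_{v_qu}(x)=b}\omega_{(v_q,x)}$. Then $\omega(D)=\sum_{q,b}y_{q,b}\mathbf 1[q\in I_b]$. The nonzero $y_{q,b}$ have pairwise distinct $b$, so their indicators are independent, each with mean $\mu_i$. Lemma 5 gives $\phi\le\psi$.
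- Suppose $\beta<N$ and some pair collides. Then $\phi\le N-W\le\psi+N$. By Step 1, this case has probability at most $1/N$.

Taking expectations proves (10).

*Step 3: sampling.* Fix $\omega$. Let $S$ count the flipped submodels of types $1,\dots,J$, and let $G$ count the unflipped submodels of type 0. The total number of flips is $snW+S-G$.

The submodels are independent. Also $e^\varepsilon-1\le\varepsilon(1+\varepsilon)$ and $1-e^{-\varepsilon}\ge\varepsilon(1+\varepsilon)/2$. Therefore
$$\mathbb E\,e^{\varepsilon(S-G)}\le\exp\big((e^\varepsilon-1)\mathbb ES-(1-e^{-\varepsilon})\mathbb EG\big)\le\exp\big(\varepsilon(1+\varepsilon)sn\Phi(\omega)\big).$$
By Markov's inequality, except with probability $e^{-\varepsilon sn}=e^{-h^4n}$,
$$S-G<sn\big((1+\varepsilon)\Phi(\omega)+1\big).\tag{11}$$

By (3) and the choice of $\gamma$, we have $\ln|\Sigma_V|=O(h^2\ln h)$. For large $d$, the number of attacks of size at most $2hn$ is
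$$\binom{n|\Sigma_V|+2hn}{2hn}\le\big(e(1+|\Sigma_V|)\big)^{2hn}\le e^{h^4n/2}.$$
So with probability at least $3/4$, (11) holds for all of them.

*Step 4: the gap.* Assume this event. Suppose an attack with $|\omega|\le2hn$ flips at least $k-6hn\ge sn(W+\Lambda-2)$ submodels. Using (10), (11) and $(1+\varepsilon)(1+8\varepsilon)\le1+10\varepsilon$, we obtain
$$\Lambda-2<(1+\varepsilon)\Big((1+8\varepsilon)\frac{|\omega|}n-\ln\frac W2+1\Big)+1\le\frac{|\omega|}n-\ln\frac W2+23.$$
We have $W\ge d/(32h^5)$ and $\bar r\ge\min\{d,\kappa\}/(32h^5)$. With (3), this yields
$$\frac{|\omega|}n>\Lambda+\ln\frac W2-25\ge\ln d+\ln\min\{d,\kappa\}-11\ln h-33\ge\Gamma$$
for all sufficiently large $d$, uniformly in $\kappa$. ∎

### Proof of Theorem 7

In each part we complete the output of Lemma 6 to an ensemble with $r_{\max}\le n$. When the conclusion of that lemma holds, YES instances will have $\mathrm{OPT}\le n$ and NO instances will have $\mathrm{OPT}>\Gamma n$.

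Consider a certifier with weak factor $\Gamma-1$. On a YES instance it returns $\hat R+1\le n$. On a NO instance,
$$(\Gamma-1)(\hat R+1)>\Gamma n-r_{\max}\ge(\Gamma-1)n,$$
so $\hat R+1>n$. If it ran in polynomial time, it would place NP in BPP.

Both completions preserve the YES attack, so we check only the NO case.

*Part 1.* Declare all drawn submodels low. Add low submodels of cost 1 until the number $P$ of low submodels is at least $2k-1$. Then add $P+1-2k$ high submodels. Give every submodel one new private block. For an added submodel, this is its only block.

Now $T=2P+1-2k$ is odd, and $P-\lceil T/2\rceil+1=k$. An attack of size at most $\Gamma n\le2hn$ touches at most $2hn$ private blocks. By Lemma 6, it flips fewer than $k-6hn+2hn<k$ submodels.

*Part 2.* Apply Lemma 6 with both $d$ and $\kappa$ replaced by $\delta$. Then $h=\lceil\ln\delta\rceil$ and $\Gamma=2\ln\delta-12\ln\ln\delta+1$. Let $\lambda=\lfloor d/\delta\rfloor\ge d/(2\delta)$. Let $b$ be a positive multiple of $d$ that is at least every $|D_t|$.

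Enlarge each $D_t$ to size $b$ with new private blocks. Then replace each submodel by $\lambda$ identical low copies. Let $P$ be the number of copies, so that $P\ge\lambda k$.

Every block now has degree at most $d$. The total shortfall from degree $d$ is a multiple of $d$, because $d$ divides $b$. For each unit of shortfall at a block, create a *filler* submodel using that block. Split the fillers into groups of $d$, and give each group $b-1$ new blocks shared by all its members. Every submodel now has $b$ blocks, and every block has degree $d$.

Two kinds of isolated component preserve this balance:

- $d$ fillers sharing $b$ blocks;
- $d+1$ fillers and $(d+1)b/d$ blocks, where each block omits one filler and each filler is omitted by $b/d$ blocks.

One of $d$ and $d+1$ is odd. We can therefore add components until $T$ is odd and $T\ge2P+1$.

Declare $\lambda k+(T-1)/2-P$ fillers low, with cost $\delta$, and declare the rest high. This number lies between 0 and $T-P$, since $\lambda k\le P\le(T-1)/2$. Perturbing the median now requires exactly $\lambda k$ flips.

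In the NO case, take an attack with $|\omega|\le\Gamma n\le2hn$. It touches the private blocks of at most $|\omega|$ drawn submodels. It therefore flips fewer than $\lambda(k-6hn+|\omega|)$ copies. It also flips at most $d|\omega|/\delta\le2\lambda|\omega|$ fillers. The total is less than
$$\lambda(k-6hn+3|\omega|)\le\lambda k,$$
so $\mathrm{OPT}>\Gamma n$. ∎
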